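\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\Si}{\Sigma}
\newcommand{\nb}{\nabla}
\newcommand{\wt}{\widetilde}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ve}[1]{\left\Vert #1\right\Vert}
\newcommand{\an}[1]{\left\langle #1\right\rangle}

\title{Limits of Hessian bounds in score-based generative modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many convergence guarantees for score-based generative modeling depend on the Hessian of the log-density of the noised data. For general data in $\R^d$ and noise variance $\si^2$, Lee, Lu, and Tan showed that this Hessian is $O(d/\si^2)$ with high probability. It is now known to be $O(\sqrt d/\si^2)$ at a typical point and a typical noise level. We show that the latter bound fails at a prescribed noise level: we construct a distribution whose Hessian is $\Omega(d^{2/3}/\si^2)$ with probability $0.99$. We determine the worst-case quantiles of the Hessian, up to constants, once the noise level is randomized by a relative amount $d^{-1/3}$. Our examples are rigid, in that a bad set of vanishing probability survives every perturbation of the data of small constant size in TV distance. Finally, we find the best bound that can be enforced at \emph{all} points, and all noise levels above $\si$, by moving an $\ep$ fraction of the mass of a distribution of radius $R$. The optimal constant is of order $\min\{R^2/\si^2,\ d+\ln(1/\ep)+\ln\ln(3R^2/\si^2)\}$.
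\end{abstract}

\section{Introduction}

A score-based generative model produces samples by discretizing a differential equation whose drift is the score, or gradient log-density, of the noised data. How long a step it can take depends on how quickly the score changes. For this reason the Hessian of the log-density appears in most convergence analyses, either as a hypothesis or as a quantity to be estimated.

Lee, Lu, and Tan~\cite{LLT} proved polynomial convergence for every data distribution of bounded support, using a worst-case Hessian bound that deteriorates rapidly at small noise. They can take much longer steps under a stronger uniform bound, their Assumption~3. In an appendix they show that such a bound always holds \emph{with high probability}, with a constant of order $d$, and they ask whether this can be put to use. Elsewhere, their proof has two devices for enforcing a property that the data lacks. One is to discard a bad set of small probability. The other is to move a small amount of the mass of the data distribution.

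In this work, we study how much smoothness these two devices can provide.

\subsection{Problem setting}

All data distributions in this paper have bounded support. For a distribution $P$ on $\R^d$ and $\tau>0$, let $p_\tau$ be the density of $Y=X+\sqrt\tau Z$, where $X\sim P$ and $Z\sim N(0,I_d)$ are independent. Differentiating the Gaussian kernel twice gives
\begin{equation}\label{e:Sigma}
\Si^P_\tau(y):=I_d+\tau\nb^2\ln p_\tau(y)=\Cov(Z\mid Y=y)=\frac1\tau\Cov(X\mid Y=y).
\end{equation}
The forward process of~\cite{LLT} at time $t$ has the law $\wt p_t$ of $m_tX+\si_tZ$, where $m_t=e^{-t/2}$ and $\si_t^2=1-e^{-t}$. With $\tau=e^t-1$,
\[
\si_t^2\,\nb^2\ln\wt p_t(m_ty)=\Si_\tau^P(y)-I_d .
\]
Hence a bound $\ve{\nb^2\ln\wt p_t}\le K/\si_t^2$ is the same as a bound $\ve{\Si_\tau^P}\le K$, up to changing $K$ by $1$. We state all results in terms of $\Si_\tau^P$.

In this notation, \cite[Lemma 4.13]{LLT} gives $\ve{\Si^P_\tau}\le R^2/\tau$ when $P$ is supported on the ball $B_R(0)$. Their Assumption~3 asks for $\ve{\Si_\tau^P(y)}\le K$ for all $y$ and $\tau$. Their Lemma~A.2 says that for every $P$,
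\begin{equation}\label{e:LLT}
\ve{\Si_\tau^P(Y)}=O\big(d+\ln(1/\eta)\big)\quad\text{with probability at least }1-\eta .
\end{equation}
We ask the following.
\begin{quote}
For an arbitrary data distribution, how small can $\ve{\Si_\tau}$ be made by ignoring a set of probability $\eta$, by moving an $\ep$ fraction of the mass, or by doing both?
\end{quote}

\subsection{Prior work on Hessian bounds}

The uniform assumption comes from De Bortoli~\cite{DB}. Chen, Lee, and Lu~\cite{CLL} used~\eqref{e:LLT} to obtain a guarantee with $\wt O(d^2)$ steps. Benton et al.~\cite{BDDD} reduced this to $\wt O(d)$ with an identity from stochastic localization~\cite{Eldan}, which shows that $\E\ve{\Si_\tau}_F^2=O(d)$ \emph{on average over $\ln\tau$}. In particular $\ve{\Si_\tau}=O(\sqrt d)$ at a typical point and a typical noise level. Chen et al.~\cite{CCDR} give guarantees directly in terms of a high-probability Lipschitz constant of the score.

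The closest work is that of Gao and Jiao~\cite{GJ}. They prove that $\sup_P\E\ve{\Si^P_\tau}_F^2\asymp d^{3/2}$ at a fixed noise level, which gives $\ve{\Si_\tau}=O(d^{3/4})$ with probability $0.99$. They also construct codebooks for which $\ve{\Si_\tau}\gtrsim d$ with probability of order $d^{-1/2}$, throughout a window of noise levels of relative width $d^{-1/2}$. Thus~\eqref{e:LLT} is tight in $d$ when $\eta\ll d^{-1/2}$. Codebooks near their decoding threshold were used earlier by Xun and Price~\cite{XP} to prove query lower bounds.

The large Hessian in these examples occurs on a set of vanishing probability. This leaves open whether $\sqrt d$ is the typical size at every noise level, and whether a small perturbation of the data can remove the bad set. We are not aware of an earlier answer to either question.

\subsection{Our contributions}

We answer both questions in the negative. We give a distribution whose Hessian has norm $\Omega(d^{2/3})$ at typical points, and show that every nearby distribution has this defect with constant probability. The same argument shows that a bad set of probability $d^{-1/2}$, on which the norm is $\Omega(d)$, cannot be removed by moving a small constant fraction of the mass. The construction also determines the optimal form of~\eqref{e:LLT} for a slightly randomized noise level.

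We then show that moving mass does achieve something that discarding a bad set cannot: it makes a bound of the form~\eqref{e:LLT} hold at every point. In this sense Assumption~3 of~\cite{LLT}, restricted to the noise levels above the early stopping time, can always be arranged. We find the optimal constant in all parameters.

One case remains open. At a single prescribed noise level and constant failure probability, we only locate the worst-case exponent in $[2/3,3/4]$. Our results concern the regularity of the score, and we do not claim new bounds on the query complexity of sampling.

\section{Main results}

Throughout, $c,C>0$ denote absolute constants whose values may change from line to line. For a second data distribution $Q$ we write $q_\tau$ for its noised density.

\begin{thm}[Large Hessian at typical points]\label{t:typical}
There are absolute constants $c,k_0>0$ such that the following holds. For all integers $k_0\le k\le d$ and all $\tau>0$, there is a finitely supported distribution $P$ on $B_{5\sqrt{d\tau}}(0)$ with the following properties.
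\begin{enumerate}
\item $\Pj_{Y\sim p_\tau}\big(\ve{\Si^P_\tau(Y)}\ge ck\big)\ge1-\exp(-cd/k^{3/2})$.
\item Every $Q$ with $\TV(p_\tau,q_\tau)\le c$, and in particular every $Q$ with $\TV(P,Q)\le c$, satisfies
\[
\Pj_{Y\sim q_\tau}\big(\Vert\Si^Q_\tau(Y)\Vert\ge ck\big)\ge c\min\{1,d/k^{3/2}\}.
\]
\end{enumerate}
\end{thm}

Taking $k$ to be a small multiple of $d^{2/3}$ gives a Hessian of norm $\Omega(d^{2/3})$ with probability $0.99$. Part~2 is most informative at the other extreme, $k=d$. There we may move about $\sqrt d$ times more mass than the bad set contains, and its probability still keeps the same order.

To state a matching upper bound, we let the noise level vary. For $w\in[0,1]$, let $\tau=\tau_0e^{wU}$ with $U$ uniform on $[0,1]$, and then draw $Y\sim p_\tau$. Let $\Lambda(d,\eta,w)$ be the least $\lambda$ such that
\[
\Pj\big(\ve{\Si_\tau^P(Y)}>\lambda\big)\le\eta\qquad\text{for every $P$ on $\R^d$}.
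\]
By scaling, $\Lambda$ does not depend on $\tau_0$. The case $w=0$ is a fixed noise level, and there we read $1/w$ as $+\infty$.

\begin{thm}[Quantiles of the Hessian]\label{t:quantile}
For all $d\ge1$, $0<\eta\le\frac12$, and $0\le w\le1$,
\[
\min\Big\{d,\sqrt{\frac{d}{w\eta}},\Big(\frac d\eta\Big)^{2/3}\Big\}+\ln\frac1\eta
\ \lesssim\ \Lambda(d,\eta,w)\ \lesssim\
\min\Big\{d,\sqrt{\frac{d}{w\eta}},\frac{d^{3/4}}{\sqrt\eta}\Big\}+\ln\frac1\eta .
\]
In particular, if $w\ge(\eta/d)^{1/3}$ or $\eta\le d^{-1/2}$, then
\[
\Lambda(d,\eta,w)\asymp\min\Big\{d,\sqrt{\frac d{w\eta}}\Big\}+\ln\frac1\eta .
\]
\end{thm}

The upper bound collects the estimates of~\cite{LLT,BDDD,GJ}; our contribution is the lower bound. For constant $\eta$, the exact order rises from $d^{1/2}$ at $w=1$ to $d^{2/3}$ at $w=d^{-1/3}$. We conjecture that it rises no further, up to logarithmic factors, but we have not proved this.

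We now turn to bounds that hold everywhere. For $\rho=R^2/\tau_0$, define
\[
\mathcal K(d,\rho,\ep)=\sup_{P\text{ on }B_R(0)}\ \inf_{Q:\,\TV(P,Q)\le\ep}\ \sup_{\tau\ge\tau_0,\ y\in\R^d}\Vert\Si^Q_\tau(y)\Vert .
\]

\begin{thm}[Uniform Hessian bound after moving mass]\label{t:uniform}
For all $d\ge1$, $\rho\ge1$, and $0<\ep\le\frac18$,
\[
\mathcal K(d,\rho,\ep)\asymp\min\Big\{\rho,\ d+\ln\frac1\ep+\ln\ln(3\rho)\Big\}.
\]
In the upper bound, $Q$ is supported on $B_R(0)$, satisfies $Q\ge(1-\ep)P$, and does not depend on $\tau_0$.
\end{thm}

Thus every distribution on $B_R(0)$ is $\ep$-close to one on the same ball that satisfies Assumption~3 of~\cite{LLT} for $t\ge t_0$, with constant $O(d+\ln(1/\ep)+\ln\ln(3+R^2/t_0))$. The worst-case bound gives a constant of order $R^2/t_0$ for small $t_0$. None of the three terms can be dropped.

\section{Proof overview}

By~\eqref{e:Sigma}, the Hessian is large when the posterior of $X$ is divided between distant alternatives. For a good code in $\R^k$ at its decoding threshold, the posterior log-odds of the true codeword fluctuates on the scale $\sqrt k$. It is $O(1)$ with probability about $k^{-1/2}$, and then the posterior has variance of order $k$ in the direction of the codeword. This is the phenomenon found in~\cite{GJ}, and we give a short proof of the version we need in Lemma~\ref{l:block}. We then place independent codes on $d/k$ blocks of coordinates. The operator norm is large as soon as one block is undecided. The expected number of undecided blocks is about $d/k^{3/2}$, which is of order one at $k=d^{2/3}$.

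For part~2 of Theorem~\ref{t:typical}, TV distance by itself says nothing about an event of probability $k^{-1/2}$. We use twice the fact that $q_\tau$ is itself a Gaussian mixture. First, $\ln q_\tau$ is semiconvex, which prevents $q_\tau$ from avoiding the undecided region. Second, within a block, the scores of two mixtures at TV distance $\ep$ differ by $O(\sqrt{k\ep})$ in a weighted mean square (Lemma~\ref{l:perturb}). Smoothing out the transition would change the score by about $\sqrt k$ on a set of probability $k^{-1/2}$, which costs about $\sqrt k$. This is too much when $\ep$ is a small constant.

For the upper bound in Theorem~\ref{t:uniform} (Section~\ref{s:upper}), we spread a little mass at every length scale. This forces the posterior to concentrate near the point of $B_R(0)$ closest to the observation. The lower bounds (Section~\ref{s:lower}) all come from one lemma: a uniform Hessian bound forces mass to lie between any two atoms. If one atom is heavy and the other has mass $\alpha$, the amount is proportional to $\alpha^{1/3}$. We use many light atoms, either at different scales or in different directions.

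\subsection*{Notation and definitions}

We write $\ve\cdot$ for the Euclidean and operator norms and $\ve\cdot_F$ for the Frobenius norm. Balls are closed. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. For a set $J$ of coordinates, $z_J$ is the corresponding subvector, $\Si_{JJ}$ is the principal submatrix, and $\nb_J,\Delta_J$ are the partial gradient and Laplacian.

Replacing $X$ by $X/\sqrt\tau$ reduces any statement about a single noise level to $\tau=1$. In that case we drop the subscript $\tau$.

\section{Moment and perturbation estimates}

The first lemma is known. Its three parts correspond to \cite[Lemma A.2]{LLT}, \cite{Eldan,BDDD}, and \cite[Proposition 5.1]{GJ}. We need the last one for a block of coordinates.

\begin{lem}[Moment bounds]\label{l:moment}
For every $P$, the following hold.
\begin{enumerate}
\item $\E\exp(\ve{\Si^P(Y)}/4)\le2^{d/2}$.
\item If $0<w\le1$ and $\tau=e^{wU}$, then $\E\ve{\Si^P_\tau(Y)}_F^2\le ed/w$.
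\item If $|J|=k$, then $\E\ve{\Si^P_{JJ}(Y)}_F^2\le5k^{3/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Part~1 follows from $\ve{\Si^P(Y)}\le\E[\ve Z^2\mid Y]$ and Jensen's inequality.

For part~2, let $D(\tau)=\E\ve{X-\E[X\mid Y]}^2$, so that $0\le D(\tau)\le d\tau$. The identity of \cite[Proposition 2]{BDDD}, written in the variable $\tau$, states that $D'(\tau)=\E\ve{\Si_\tau^P(Y)}_F^2$. The average in question is therefore $\frac1w\int_1^{e^w}D'(\tau)\frac{d\tau}\tau\le D(e^w)/w\le ed/w$.

For part~3, let $\xi=\E[X\mid Y]-X=Z-\E[Z\mid Y]$. For fixed $X$, this is a bounded smooth function of $Z$ with bounded Jacobian $\Si^P(Y)$. Gaussian integration by parts and $\E[\xi_JZ_J^\top\mid Y]=\Si^P_{JJ}(Y)$ give
\[
\E\big[(\ve{Z_J}^2-k)\ve{\xi_J}^2\big]=2\,\E\big[Z_J^\top\Si^P_{JJ}(Y)\,\xi_J\big]=2\,\E\ve{\Si^P_{JJ}(Y)}_F^2 .
\]
Now apply Cauchy--Schwarz, with $\E(\ve{Z_J}^2-k)^2=2k$ and $\E\ve{\xi_J}^4\le16\,\E\ve{Z_J}^4\le48k^2$.
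\end{proof}

The next lemma is a variant of the score perturbation bound \cite[Lemma 6.2]{LLT}. That bound is linear in the dimension, and we need the square root. The gain again comes from centering $\ve{Z_J}^2$.

\begin{lem}[Score error within a block]\label{l:perturb}
For all $P,Q$ and $|J|=k$,
\[
\int\frac{pq}{p+q}\ve{\nb_J\ln\frac qp}^2dy\le\sqrt{8k\TV(p,q)} .
\]
\end{lem}

\begin{proof}
Let $b=(p-q)/(p+q)$. Then
\[
\nb\ln(1+b)=\frac q{p+q}\nb\ln\frac pq,\qquad\nb\ln(1-b)=-\frac p{p+q}\nb\ln\frac pq .
\]
So the integral equals
\[
\int\an{\nb_Jp,\nb_J\ln(1+b)}+\an{\nb_Jq,\nb_J\ln(1-b)}=-\int\ln(1+b)\,\Delta_Jp-\int\ln(1-b)\,\Delta_Jq .
\]
There are no boundary terms, since $\ln(1\pm b)$ is Lipschitz and the derivatives of $p$ and $q$ have Gaussian decay.

We have $\Delta_Jp/p=\E[\ve{Z_J}^2-k\mid Y]$, so $\int(\Delta_Jp)^2/p\le2k$, and likewise for $q$. The inequality $x\ln^2x\le(x-1)^2$ for $x>0$ gives
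\[
p\ln^2(1+b)+q\ln^2(1-b)\le(p+q)b^2\le|p-q| .
\]
By Cauchy--Schwarz, the integral is at most $\sqrt{4k}\sqrt{2\TV(p,q)}$.
\end{proof}

\section{A large Hessian at typical points}

\subsection{One block at its decoding threshold}\label{s:block}

Let $k\ge k_0$, where $k_0$ is a sufficiently large constant. Let $\mathcal C$ be a maximal subgroup of $\{\pm1\}^k$ among those with minimum Hamming distance at least $k/4$. By maximality, every point of the cube is at distance less than $k/4$ from $\mathcal C$. Hoeffding's inequality then gives the Gilbert--Varshamov bound $|\mathcal C|\ge e^{k/8}$.

For an amplitude $a>0$, let $P_a$ be uniform on $a\mathcal C$. If the observation is $ax+z$ with $x\in\mathcal C$, then the posterior probability of $ax$ is $1/(1+e^{-\ell})$, where
\[
\ell=\ell_a(x,z)=-\ln\sum_{x'\in\mathcal C\setminus\{x\}}\exp\Big(a\an{x'-x,z}-\frac{a^2}2\ve{x'-x}^2\Big).
\]
Let $v=x/\sqrt k$. For $x'\ne x$ we have
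\begin{equation}\label{e:dist}
k\le\ve{x-x'}^2\le4k,\qquad\an{x-x',v}=\frac{\ve{x-x'}^2}{2\sqrt k}\in\Big[\frac{\sqrt k}2,2\sqrt k\Big].
\end{equation}
Since $\nb_z\ell$ is an average of the vectors $a(x-x')$,
\begin{equation}\label{e:slope}
\ve{\nb_z\ell}\le2a\sqrt k,\qquad\frac{a\sqrt k}2\le\an{\nb_z\ell,v}\le2a\sqrt k .
\end{equation}

Because $\mathcal C$ is a group, $h(a):=\E\,\ell_a(x,Z)$ does not depend on $x$. We have
\[
h(0)=-\ln(|\mathcal C|-1)\le-k/9,\qquad h(5)\ge k\big(\tfrac{25}2-10-\ln2\big)>0 .
\]
Also $|\partial_a\ell|\le2\sqrt k\ve z+4ak$, so $h$ is $22k$-Lipschitz on $[0,5]$. Hence $h$ has a zero $a_*\in[\frac1{198},5]$. Call an amplitude $a$ \emph{critical} if $a_*e^{-1/\sqrt k}\le a\le a_*$. A critical amplitude satisfies $a\asymp1$ and $|h(a)|\le110\sqrt k$.

Write $Z=Z^\perp+rv$, where $r\sim N(0,1)$ is independent of $(x,Z^\perp)$. For fixed $(x,Z^\perp)$, regard $\ell$ as a function of $r$. By~\eqref{e:slope} it is increasing and has a unique zero $r_0$. Define the interval
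\[
I=\{r:|\ell(r)|\le4\}.
\]

\begin{lem}[A critical block]\label{l:block}
There are absolute constants $B,c_1>0$ such that the following hold for every critical $a$.
\begin{enumerate}
\item $\Pj(|r_0|\le B)\ge\frac12$.
\item $I\subseteq[r_0-1,r_0+1]$, and $\frac4{a\sqrt k}\le|I|\le\frac{16}{a\sqrt k}$.
\item If $r\in I$, then $\ve{\Si^{P_a}(ax+Z^\perp+rv)}\ge c_1k$.
\end{enumerate}
Consequently, $\Pj(\ve{\Si^{P_a}(Y)}\ge c_1k)\asymp k^{-1/2}$.
\end{lem}

\begin{proof}
The Gaussian Poincar\'e inequality and~\eqref{e:slope} give $\E\ell^2\le h(a)^2+4a^2k\le Ck$. By~\eqref{e:slope} again, $|r_0|\le|r|+2|\ell(r)|/(a\sqrt k)$. So $\E r_0^2\le C$, which proves part~1. Part~2 follows from~\eqref{e:slope} when $k_0$ is large.

For part~3, let $\pi=1/(1+e^{-\ell})$. The posterior gives weight $\pi$ to $ax$. By~\eqref{e:dist}, every other atom is at least $a\sqrt k/2$ lower in the direction $v$. The posterior variance in this direction is therefore at least $\pi(1-\pi)a^2k/4$, which is at least $c_1k$ when $|\ell|\le4$.

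Parts 1--3 give the lower bound in the last claim. The upper bound follows from Lemma~\ref{l:moment}(3) and Markov's inequality.
\end{proof}

\subsection{Products of blocks and their perturbations}

Take $\tau=1$ and $a=a_*$. Choose $n=\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates. Let $P$ be the law under which the blocks are independent with law $P_a$ and the remaining coordinates are zero. It is supported on $B_{5\sqrt d}(0)$. For a block $J$, let
\[
S_J=\{y:\ve{\Si^P_{JJ}(y)}\ge c_1k\}.
\]
The posterior is a product measure, so $S_J$ depends only on $y_J$. These events are independent under $p$, and each has probability $\asymp k^{-1/2}$.

The next lemma says that any nearby mixture has a large Hessian on a constant fraction of each $S_J$.

\begin{lem}[Rigidity of a critical block]\label{l:rigid}
There is an absolute constant $\ep_0>0$ such that the following holds. Suppose $\TV(p,q)\le\ep_0$, and let $\mu$ be the restriction of the measure $p$ to $G=\{y:q(y)\ge e^{-12}p(y)\}$. Then for every block $J$, the set
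\[
E_J=S_J\cap\big\{y:\Vert\Si^Q_{JJ}(y)\Vert\ge a^2k/200\big\}
\]
satisfies $\mu(E_J)\ge c/\sqrt k$.
\end{lem}

\begin{proof}
Let $\ep=\TV(p,q)$. Draw $X\sim P$, let $v=X_J/\ve{X_J}$, viewed as a vector in $\R^d$, and write $Z=Z^\perp+rv$. We call $\omega=(X,Z^\perp)$ a \emph{line}, and parametrize it by $y(r)=X+Z^\perp+rv$. If $\varphi$ is the standard normal density on $\R$, then for every $F\ge0$,
\begin{equation}\label{e:lines}
\int F\,p\,dy=\E_\omega\int F(y(r))\,\varphi(r)\,dr .
\end{equation}
Let $\ell(r)$, $r_0$, and $I$ be as in Section~\ref{s:block}, for the block $J$. We only use lines with $|r_0|\le B$. These have probability at least $\frac12$, and on them $\varphi\ge\varphi(B+4)\ge c$ throughout $[r_0-1,r_0+4]$.

Along a line, define
\[
f(r)=\ln(1+e^{-\ell(r)}),\qquad g(r)=f(r)+\ln\frac{q(y(r))}{p(y(r))}.
\]
The density $p(y(r))$ is a constant multiple of $e^{f(r)-r^2/2}$. So $g(r)$ equals $\ln q(y(r))+r^2/2$ up to an additive constant, and by~\eqref{e:Sigma},
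\begin{equation}\label{e:g}
0\le g''(r)=v^\top\Si^Q(y(r))\,v\le\Vert\Si^Q_{JJ}(y(r))\Vert .
\end{equation}

\emph{Step 1: $q$ does not avoid the transition.}
The set where $q/p\notin[\frac12,2]$ has $p$-measure at most $3\ep$. By~\eqref{e:lines} and Markov's inequality, after discarding lines of total probability $C\ep$, it meets $[r_0+1,r_0+4]$ in a set of length less than $1$. On each remaining line we can thus choose $r_1\in[r_0+1,r_0+2]$ and $r_2\in[r_0+3,r_0+4]$ at which $|g-f|\le\ln2$.

For $r\ge r_0$ we have $0\le f\le\ln2$. Hence $g(r_1)\ge-\ln2$ and $g(r_2)\le2\ln2$, and convexity gives $g'(r_1)\le3\ln2$. For $r\in I$ we have $0\le r_1-r\le3$, so
\[
g(r)\ge g(r_1)-(r_1-r)g'(r_1)\ge-10\ln2 .
\]
Since $f\le5$ on $I$, it follows that $y(r)\in G$ for all $r\in I$.

\emph{Step 2: the scores stay close through the transition.}
On $G$ we have $p\le(1+e^{12})\frac{pq}{p+q}$. Lemma~\ref{l:perturb} gives
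\[
\int\ve{\nb_J\ln(q/p)}^2d\mu\le C\sqrt{k\ep}.
\]
By~\eqref{e:lines} and Markov's inequality, after discarding further lines of total probability $C\sqrt\ep$,
\begin{equation}\label{e:close}
\int_I(g'-f')^2\,dr<\frac{a\sqrt k}{200}.
\end{equation}
We choose $\ep_0$ so that the remaining lines have probability at least $\frac14$.

\emph{Step 3: the score of $q$ must change quickly.}
Fix a remaining line. We have $f'=-\ell'/(1+e^\ell)$. By~\eqref{e:slope},
\[
f'\le-0.47\,a\sqrt k\ \text{ where }\ell\in[-4,-3],\qquad f'\ge-0.1\,a\sqrt k\ \text{ where }\ell\in[3,4].
\]
Each of these two subintervals of $I$ has length at least $1/(2a\sqrt k)$. By~\eqref{e:close}, each contains a point where $|g'-f'|\le0.1\,a\sqrt k$. Therefore $\int_Ig''\ge0.17\,a\sqrt k$.

Since $|I|\le16/(a\sqrt k)$, the part of $I$ where $g''<a^2k/200$ contributes at most $0.08\,a\sqrt k$ to this integral. On the rest of $I$ we have $y(r)\in E_J\cap G$, by~\eqref{e:g}, Lemma~\ref{l:block}(3), and Step~1. Averaging over lines with~\eqref{e:lines} gives
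\[
\int_{E_J}\Vert\Si^Q_{JJ}\Vert\,d\mu\ge c\sqrt k .
\]
On the other hand $\mu\le e^{12}q$, so Lemma~\ref{l:moment}(3) applied to $Q$ gives $\int\Vert\Si^Q_{JJ}\Vert^2d\mu\le Ck^{3/2}$. By Cauchy--Schwarz, $\mu(E_J)\ge ck/k^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:typical}]
By scaling we may take $\tau=1$. By independence, some $S_J$ occurs with probability at least $1-\exp(-cn/\sqrt k)$. Since $n\ge d/(2k)$, this proves part~1.

For part~2, let $N=\sum_J\mathbf 1_{E_J}$ and $s=n/\sqrt k$. Lemma~\ref{l:rigid} gives $\int N\,d\mu\ge cs$. Since $\mu\le p$, $E_J\subseteq S_J$, and the $S_J$ are independent under $p$, we also have $\int N^2d\mu\le C(s+s^2)$. By Cauchy--Schwarz,
\[
q(N\ge1)\ge e^{-12}\mu(N\ge1)\ge\frac{cs^2}{s+s^2}\ge\frac c2\min\{1,s\}.
\]
On the event $N\ge1$ we have $\Vert\Si^Q\Vert\ge a^2k/200$.
\end{proof}

\subsection{Quantiles}

\begin{proof}[Proof of Theorem~\ref{t:quantile}]
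Take $\tau_0=1$. Markov's inequality and the three parts of Lemma~\ref{l:moment} bound $\Lambda$ by constant multiples of $d+\ln(1/\eta)$, $\sqrt{d/(w\eta)}$, and $d^{3/4}/\sqrt\eta$, respectively. This gives the upper bound.

For the lower bound, first let $P$ be uniform on the two points $(\pm b,0,\dots,0)$, with $b\ge1$. Then
\[
\ve{\Si_\tau^P(y)}=\frac{b^2}{\tau\cosh^2(by_1/\tau)},\qquad1\le\tau\le e .
\]
For $b=1$, the event $|Y_1|\le3$ has probability greater than $\frac12$, so $\Lambda\gtrsim1$. In general, the event $|Y_1|\le1/b$ has probability at least $e^{-3b^2}$, and on it $\ve{\Si^P_\tau}\ge b^2/7$. Taking $b^2=\frac14\ln(1/\eta)$ when this is at least $1$, we obtain $\Lambda\gtrsim1+\ln(1/\eta)$.

Next let $k_0\le k\le d$ and $n=\lfloor d/k\rfloor$. Divide the range $[0,w]$ of $\ln\tau$ into $m=\max\{1,\lceil w\sqrt k\rceil\}$ equal intervals, each of length at most $k^{-1/2}$. Distribute $n$ independent blocks among these intervals as evenly as possible. Give amplitude $a_*e^{u/2}$ to a block whose interval has left endpoint $u$. At noise level $\tau$, its rescaled amplitude is $a_*e^{u/2}/\sqrt\tau$, which is critical throughout that interval.

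If $n\ge m$, every interval has at least $n/(2m)$ blocks. If $n<m$, a fraction $n/m$ of the intervals have a block. In both cases Lemma~\ref{l:block} gives
\[
\Pj\big(\ve{\Si^P_\tau(Y)}\ge c_1k\big)\ge1-\exp\Big(-\frac{cn}{m\sqrt k}\Big)\ge1-\exp\Big(-c'\min\Big\{\frac d{k^{3/2}},\frac d{wk^2}\Big\}\Big)
\]
for an absolute constant $c'>0$. Let $\lambda_0=\min\{d,\sqrt{d/(w\eta)},(d/\eta)^{2/3}\}$ and $k=\lfloor c''\lambda_0\rfloor$, where $c''$ is a small absolute constant. If $k\ge k_0$, the last expression is at least $1-e^{-2\eta}>\eta$, so $\Lambda\ge c_1k$. If $k<k_0$, then $\lambda_0\lesssim1\lesssim\Lambda$.

Finally, $w\ge(\eta/d)^{1/3}$ implies $(d/\eta)^{2/3}\ge\sqrt{d/(w\eta)}$, and $\eta\le d^{-1/2}$ implies $(d/\eta)^{2/3}\ge d$. In either case the two bounds agree up to constants.
\end{proof}

\section{Bounding the Hessian everywhere by moving mass}\label{s:upper}

We construct a distribution that dominates a multiple of its own smoothing at every scale. The geometric series that achieves this is the Rubio de Francia iteration from the theory of weights~\cite{RdF}.

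\begin{lem}[Regularization]\label{l:reg}
Let $P$ be supported on $B_R(0)$ and let $0<\ep<1$. There is a distribution $Q\ge(1-\ep)P$ on $B_R(0)$ such that for all $\tau>0$ and $y\in\R^d$,
\[
\operatorname{Tr}\Si^Q_\tau(y)\lesssim d+\ln\frac1\ep+\ln\ln\Big(3+\frac{R^2}\tau\Big).
\]
\end{lem}

\begin{proof}
Let $\Pi$ be the Euclidean projection onto $B_R(0)$. For $j\ge0$, put
\[
r_j=2^{1-j}R,\qquad\ep_j=\frac\ep{(j+1)(j+2)},
\]
so that $\sum_j\ep_j=\ep$. Let $T_j$ be the Markov kernel that moves $x$ to a uniform point of $B_{3r_j}(x)$ and then applies $\Pi$. Define
\[
T=\sum_{j\ge0}\frac{\ep_j}\ep T_j,\qquad Q=(1-\ep)\sum_{i\ge0}\ep^iPT^i .
\]
Then $Q=(1-\ep)P+\ep QT$. In particular, $Q\ge(1-\ep)P$, and $Q\ge\ep_jQT_j$ for every $j$.

Fix $y$ and $\tau$. Let $z=\Pi(y)$ and $\kappa=\max\{1,\ve y/R\}$, so that $y=\kappa z$. Expanding the squares gives
\begin{equation}\label{e:ball}
\ve{x-y}^2-\ve{z-y}^2=\kappa\ve{x-z}^2+(\kappa-1)(R^2-\ve x^2).
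\end{equation}
The shells $D_j=\{x\in B_R(0):r_j/2<\ve{x-z}\le r_j\}$ cover $B_R(0)\setminus\{z\}$.

Consider the ball of radius $r_j/4$ centered at $z$ if $\kappa=1$, and at $z+r_jz/R$ if $\kappa>1$. Its center projects to $z$, so each of its points projects to some $x'$ with $\ve{x'-z}\le r_j/4$. When $\kappa>1$, this ball lies outside $B_R(0)$, so we also have $\ve{x'}=R$. In both cases, \eqref{e:ball} shows that for $x\in D_j$,
\[
\ve{x-y}^2-\ve{x'-y}^2\ge\frac{r_j^2}4-\frac{r_j^2}{16}=\frac{3r_j^2}{16}.
\]
The ball is contained in $B_{3r_j}(x)$ and takes up a fraction $12^{-d}$ of its volume. Hence, with $W(x)=e^{-\ve{x-y}^2/(2\tau)}$,
\[
\int W\,dQ\ge\ep_j\int W\,d(QT_j)\ge\ep_j12^{-d}e^{3r_j^2/(32\tau)}\int_{D_j}W\,dQ .
\]
So the posterior probability of $D_j$ is at most $12^d\ep_j^{-1}e^{-3r_j^2/(32\tau)}$.

Let $j_*=1+\frac12\log_2(1+R^2/\tau)$ and $L=d\ln12+\ln(1/\ep)+2\ln(j_*+2)$. If $r_j^2\ge32L\tau$, then $j\le j_*$, so $12^d\ep_j^{-1}\le e^L$. The posterior probability of such a shell is thus at most $e^{-r_j^2/(16\tau)}$. Therefore
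\[
\tau\operatorname{Tr}\Si_\tau^Q(y)\le\E[\ve{X-z}^2\mid Y=y]\le32L\tau+\sum_jr_j^2e^{-r_j^2/(16\tau)}\lesssim L\tau.\qedhere
\]
\end{proof}

\section{How much mass must be moved}\label{s:lower}

\begin{lem}[Mass between two atoms]\label{l:fill}
Suppose that $\Vert\Si^Q_\tau(y)\Vert\le K$ for all $y$. Let $v$ be a unit vector and $r\ge16\sqrt{K\tau}$, and suppose that $Q(\{0\})\ge\frac14$ and $Q(\{rv\})\ge\alpha>0$. Then the slab $S=\{x:r/8<\an{x,v}<3r/8\}$ satisfies
\[
\int_Se^{-\ve x^2/(2\tau)}\,Q(dx)\ge\frac1{11}\,\alpha^{1/3}e^{-r^2/(6\tau)} .
\]
\end{lem}

\begin{proof}
Let $\nu(dx)=e^{-\ve x^2/(2\tau)}Q(dx)$, a measure of total mass at most $1$. Define
\[
\Psi(u)=\ln\int e^{u\an{x,v}}\nu(dx),\qquad\nu_u(dx)=e^{u\an{x,v}-\Psi(u)}\nu(dx).
\]
The two atoms give the lower bounds $\Psi(u)\ge-\ln4$ and $\Psi(u)\ge ur+\ln\alpha-r^2/(2\tau)$. So $\Psi(u)-ur/4$ tends to infinity as $|u|\to\infty$. Let $u$ be a minimizer. Then $\an{x,v}$ has mean $r/4$ under $\nu_u$. Averaging the two lower bounds with weights $\frac34$ and $\frac14$, we get
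\begin{equation}\label{e:KLup}
\int\ln\frac{d\nu_u}{d\nu}\,d\nu_u=\frac{ur}4-\Psi(u)\le\frac34\ln4+\frac14\ln\frac1\alpha+\frac{r^2}{8\tau}.
\end{equation}

The measure $\nu_u$ is the posterior at $y=\tau uv$. So $\an{x,v}$ has variance at most $K\tau\le r^2/256$ under $\nu_u$, and Chebyshev's inequality gives $\nu_u(S)\ge\frac34$. By the log-sum inequality for the partition $\{S,S^c\}$,
\[
\int\ln\frac{d\nu_u}{d\nu}\,d\nu_u\ge\frac34\ln\frac1{\nu(S)}-\ln2 .
\]
Comparing with~\eqref{e:KLup} proves the lemma, since $4\cdot2^{4/3}<11$.
\end{proof}

We apply the lemma to distributions of the form
\begin{equation}\label{e:star}
P=\frac12\delta_0+\frac1{2M}\sum_{i=1}^M\delta_{x_i},
\end{equation}
with distinct nonzero points $x_i$. If $\TV(P,Q)\le\frac18$, then $Q(\{0\})\ge\frac38$. Moreover $Q(\{x_i\})\ge\frac1{4M}$ for at least half of the indices $i$, since otherwise these atoms would lose more than $\frac18$ in total.

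\begin{lem}[Atoms at many scales]\label{l:scales}
For every integer $M\ge1$ and $0<\ep\le\frac18$,
\[
\mathcal K(d,\rho,\ep)\ge\min\Big\{\frac{64^{1-M}\rho}{256},\ \frac1{43}\ln\frac{M^{2/3}}{35\ep}\Big\}.
\]
\end{lem}

\begin{proof}
Fix a unit vector $v$, and take $x_i=r_iv$ in~\eqref{e:star}, where $r_i=8^{1-i}R$. Suppose that $\TV(P,Q)\le\ep$ and that $\Vert\Si_\tau^Q\Vert\le K$ everywhere for all $\tau\ge\tau_0$, with $0<K\le64^{1-M}\rho/256$. Then $\tau_i:=r_i^2/(256K)\ge\tau_0$ for every $i$.

Apply Lemma~\ref{l:fill} at noise level $\tau_i$ to each atom $x_i$ that has kept mass $\frac1{4M}$. The slabs $\{r_i/8<\an{x,v}<3r_i/8\}$ are disjoint and have $P$-measure zero. Hence
\[
\ep\ge\frac M2\cdot\frac1{11}(4M)^{-1/3}e^{-256K/6}\ge\frac{M^{2/3}}{35}e^{-43K}.\qedhere
\]
\end{proof}

The dimension term is already needed at a single noise level.

\begin{lem}[Atoms in many directions]\label{l:directions}
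If $k=\lfloor\min\{d,\rho\}\rfloor$ exceeds a sufficiently large absolute constant and $0<\ep\le\frac18$, then $\mathcal K(d,\rho,\ep)\ge ck$.
\end{lem}

\begin{proof}
Take $\tau_0=1$, $r=\sqrt k/100\le R$, and $M=\lceil e^{k/400}\rceil$. Let $\theta$ be uniform on the unit sphere of $\R^k\subseteq\R^d$. We use two standard facts. First, $\Pj(\an{\theta,x}>s)\le\exp(-ks^2/(2\ve x^2))$ for $s>0$ and $x\ne0$ \cite[Lemma 2.2]{Ball}. Second, half-spaces of $\R^k$ have VC dimension $k+1$. So for $M$ independent copies of $\theta$, the largest difference between the empirical and true measures of a half-space has expectation at most $C\sqrt{k/M}$ \cite[Theorem 8.3.23]{Ver}.

It follows that there are distinct unit vectors $v_1,\dots,v_M$ such that for every nonzero $x\in\R^d$,
\[
\frac1M\#\{i:\an{x,v_i}>r/8\}\le\exp\Big(-\frac{kr^2}{128\ve x^2}\Big)+C\sqrt{\frac kM}.
\]
Let $S_i$ be the slab of Lemma~\ref{l:fill} in the direction $v_i$. Since
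\[
\frac{\ve x^2}2+\frac{kr^2}{128\ve x^2}\ge\frac{r\sqrt k}8=\frac k{800},
\]
every distribution $Q$ satisfies
\begin{equation}\label{e:few}
\frac1M\sum_{i=1}^M\int_{S_i}e^{-\ve x^2/2}\,Q(dx)\le C\sqrt k\,e^{-k/800}.
\end{equation}

Now take $x_i=rv_i$ in~\eqref{e:star}. Suppose that $\TV(P,Q)\le\frac18$ and that $\Vert\Si_1^Q\Vert\le r^2/256$ everywhere. By Lemma~\ref{l:fill}, the left side of~\eqref{e:few} is at least
\[
\frac1{22}(4M)^{-1/3}e^{-r^2/6}\ge c\exp\Big(-\frac k{1200}-\frac k{60000}\Big).
\]
This contradicts~\eqref{e:few} for large $k$. Hence $\mathcal K(d,\rho,\ep)\ge r^2/256$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uniform}]
The distribution $Q$ of Lemma~\ref{l:reg} satisfies $\TV(P,Q)\le\ep$. Being supported on $B_R(0)$, it also satisfies $\Vert\Si^Q_\tau\Vert\le R^2/\tau\le\rho$ for $\tau\ge\tau_0$. Together with Lemma~\ref{l:reg}, this proves the upper bound.

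For the lower bound, write $\mathcal K=\mathcal K(d,\rho,\ep)$. We first check that $\mathcal K\gtrsim1$. Take $M=1$ and $\ve{x_1}=R$ in~\eqref{e:star}, and consider $\tau=R^2\ge\tau_0$ and $y=x_1/2$. If $\TV(P,Q)\le\frac18$, both atoms have posterior probability at least $\frac38e^{-1/8}$ under $Q$. So $\Vert\Si^Q_\tau(y)\Vert\ge\frac17$.

This allows us to absorb additive constants. Lemma~\ref{l:directions} gives $\mathcal K\gtrsim\min\{\rho,d\}$. Lemma~\ref{l:scales} with $M=1$ gives $\mathcal K\gtrsim\min\{\rho,\ln(1/\ep)\}$. The same lemma with $M=1+\lfloor\frac12\log_{64}\rho\rfloor$, for which $64^{1-M}\rho\ge\sqrt\rho$, gives $\mathcal K\gtrsim\ln\ln(3\rho)$. Adding these three bounds completes the proof.
\end{proof}

\end{document}
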